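\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,url}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\K}{\mathbf K}
\newcommand{\QAIC}{\mathrm{QAIC}}

\title[An elementary proof for QAIC of SEM]{An elementary proof of the bias formula for the quasi-Akaike information criterion of SEM for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Kusano and Uchida proved that, in structural equation modeling (SEM) for diffusion processes, the bias of the maximized quasi-log-likelihood tends to the number of parameters. We give a short, self-contained proof of this theorem. It rests on a deterministic inequality for the estimator and a moment estimate for the realized covariance matrix, and uses neither a limit theorem nor a large deviation inequality. The proof needs weaker assumptions and gives the error rate $O(n^{-1/2})$. Their results on misspecified models and on the ergodic case follow from the same estimates.
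\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the justification of the quasi-Akaike information criterion (QAIC) for structural equation modeling (SEM) of diffusion processes. We begin with the setting of Kusano and Uchida \cite{KU}. In the true model, the observable processes $\X_{1,t}\in\mathbb R^{p_1}$ and $\X_{2,t}\in\mathbb R^{p_2}$ are tied to latent factors $\xi_t\in\mathbb R^{k_1}$ and $\eta_t\in\mathbb R^{k_2}$ by
\[
\X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad
\X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B_0\eta_t+\mathbf\Gamma\xi_t+\zeta_t.
\]
The coefficient matrices are constant, and $\mathbf\Psi=\I_{k_2}-\mathbf B_0$ is invertible, where $\I_k$ is the $k\times k$ identity matrix. The four latent processes $(V_{1,t},V_{2,t},V_{3,t},V_{4,t})=(\xi_t,\delta_t,\varepsilon_t,\zeta_t)$ solve
\[
\dd V_{j,t}=B_j(V_{j,t})\,\dd t+\mathbf S_j\,\dd W_{j,t},\qquad V_{j,0}=c_j\qquad(j=1,\dots,4),
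\]
with independent standard Wiener processes $W_j$ and constant matrices $\mathbf S_j$ such that $\mathbf S_2\mathbf S_2^\top$ and $\mathbf S_3\mathbf S_3^\top$ are positive definite. Stacking the components, with $\mathbf S$ block diagonal, turns the model into
\begin{equation}\label{model}
\X_t=\mathbf AV_t,\qquad \dd V_t=B(V_t)\,\dd t+\mathbf S\,\dd W_t,\qquad
\mathbf A=\begin{pmatrix}
\mathbf\Lambda_1&\I_{p_1}&0&0\\
\mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf\Gamma&0&\I_{p_2}&\mathbf\Lambda_2\mathbf\Psi^{-1}
\end{pmatrix}.
\end{equation}
Thus $\X_t$ has dimension $p=p_1+p_2$ and the positive definite diffusion matrix $\Sig_0=\mathbf A\mathbf S\mathbf S^\top\mathbf A^\top$. The data are $\X_n=(\X_{t_i})_{0\le i\le n}$, where $t_i=ih_n$ and $h_n=T/n$ for a fixed $T>0$.

There are $M$ competing models. In Model $m$, the matrices $\mathbf A$ and $\mathbf S$ depend on a parameter $\theta$ in a compact convex set $\Theta_m\subset\mathbb R^{q_m}$, and the same formula gives a positive definite matrix $\Sig_m(\theta)$. Only the map $\theta\mapsto\Sig_m(\theta)$ will matter below.

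For independent observations, the use of AIC in factor analysis and SEM is discussed by Akaike \cite{Akaike} and Huang \cite{Huang}, and Hayashi and Yanagihara \cite{HY} expand its bias to second order under normality. For discretely observed stochastic differential equations, criteria of this type are due to Uchida \cite{Uchida} and Eguchi and Masuda \cite{EM}, among others. Kusano and Uchida \cite{KU} introduced QAIC for the model above. Their main theorem says that the bias of the maximized quasi-log-likelihood converges to $q_m$.

The difficulty is that the theorem concerns expectations, so that asymptotic normality of the estimator is not enough. The proof in \cite{KU} passes through nine lemmas. It establishes asymptotic normality, bounds all moments of several random fields by the Burkholder and Sobolev inequalities, and applies the polynomial type large deviation inequality of Yoshida \cite{Yoshida} to get convergence of moments. Two third-order expansions of the quasi-log-likelihood then give the bias. The later extension to jump-diffusions \cite{KUjump} also rests on the large deviation inequality. For diffusions observed over a growing time interval, Nguyen \cite{Nguyen} recently obtained moment convergence of likelihood estimators without that inequality, by repeating the proofs of the limit theorems with $L^p$ bounds.

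Our proof dispenses with the limit theory of the estimator. The quasi-log-likelihood is an affine function of the realized covariance matrix, so the bias is exactly a covariance between that matrix and the fitted inverse $\Sig_m(\hat\theta_{m,n})^{-1}$. A deterministic inequality, valid for every data set, replaces the fluctuation of the fitted inverse by an orthogonal projection onto a space of dimension $q_m$. What remains is the variance of a Gaussian quadratic form.

The ingredients are classical. The covariance form of the bias is Efron's \cite{Efron}; see also Mitchell, Allman and Rhodes \cite{MAR} for an asymptotic version in standardized coordinates. The passage from quadratic growth to Lipschitz stability of a maximizer is standard in optimization \cite[Section 4.4]{BS}. Local approximation by a projection is familiar in the analysis of covariance structures \cite{Shapiro}, as is freezing the drift in high-frequency statistics \cite{JP}. The contribution here is to give the projection approximation a global error bound, which can be integrated directly. No result from these works is assumed.

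Section 2 fixes the notation and the assumptions, Section 3 states the theorems, and Section 4 proves them. The Appendix treats the ergodic case. As the criterion itself is unchanged, we refer to \cite[Section 4]{KU} for simulations.

\section{Notation and assumptions}
For matrices or vectors of the same size, put $\langle F,F'\rangle=\tr(F^\top F')$ and $|F|=\langle F,F\rangle^{1/2}$. For random $F$, put $\|F\|_k=(\E|F|^k)^{1/k}$. We write $\I=\I_p$ and $\partial_j=\partial/\partial\theta^{(j)}$, and $\mathcal S_p$ is the Euclidean space of symmetric $p\times p$ matrices. The filtration generated by $W$ is $\{\mathscr F_t\}$. With $\Delta_i\X=\X_{t_i}-\X_{t_{i-1}}$, the realized covariance matrix is
\[
\Q=\frac1{nh_n}\sum_{i=1}^n(\Delta_i\X)(\Delta_i\X)^\top.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to non-random constants which do not depend on $n$ and may change from line to line.

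Throughout, each $\Sig_m$ is twice continuously differentiable on $\Theta_m$. On the true model we impose the following condition, where $t$ ranges over the observation period.
\begin{enumerate}
\item[\textbf{[A]}] The drifts $B_1,\dots,B_4$ are Lipschitz continuous, and $\sup_t\|V_t\|_4<\infty$.
\end{enumerate}

\begin{remark}
These requirements are weaker than those of \cite{KU}. Condition [A] there also asks for moments of all orders and for four derivatives of the drifts. Smoothness of $\Sig_m$ is implicit there, and four derivatives are used in the proof of \cite[Lemma 7]{KU}. It is automatic when $\theta$ lists the free entries of the loading and latent diffusion matrices, since $\Sig_m$ is then a rational function without poles in $\Theta_m$.
\end{remark}

\section{QAIC of SEM for diffusion processes}
The Gaussian quasi-likelihood $\mathrm L_{m,n}$ of Model $m$ treats the increments as independent $N_p(0,h_n\Sig_m(\theta))$ vectors. In other words,
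\begin{equation}\label{lik}
\log\mathrm L_{m,n}(\X_n,\theta)=n\mathrm H_m(\theta,\Q)-\frac{np}2\log(2\pi h_n),
\end{equation}
where
\[
\mathrm H_m(\theta,Q)=-\frac12\langle\Sig_m(\theta)^{-1},Q\rangle-\frac12\log\det\Sig_m(\theta)\qquad(Q\in\mathcal S_p).
\]
Let $\hat\theta_{m,n}=\hat\theta_{m,n}(\X_n)$ be any measurable maximizer of \eqref{lik} over $\Theta_m$, and let $\Z_n$ be an independent copy of $\X_n$. The bias in question is
\[
b_{m,n}=\E_{\X_n}\Bigl[\log\mathrm L_{m,n}(\X_n,\hat\theta_{m,n})-\E_{\Z_n}\bigl[\log\mathrm L_{m,n}(\Z_n,\hat\theta_{m,n})\bigr]\Bigr].
\]
The hypothesis on Model $m$ is the same as in \cite{KU}.
\begin{enumerate}
\item[\textbf{[B1]}] There is $\theta_{m,0}\in\operatorname{Int}\Theta_m$ with $\Sig_m(\theta_{m,0})=\Sig_0$, and the following hold.
\begin{enumerate}
\item[(a)] For some $\chi>0$ and every $\theta\in\Theta_m$,
\[
\mathrm Y_m(\theta):=\mathrm H_m(\theta,\Sig_0)-\mathrm H_m(\theta_{m,0},\Sig_0)\le-\chi|\theta-\theta_{m,0}|^2.
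\]
\item[(b)] The Jacobian of $\Sig_m$ at $\theta_{m,0}$ has rank $q_m$; that is, the matrices $\partial_j\Sig_m(\theta_{m,0})$, $1\le j\le q_m$, are linearly independent.
\end{enumerate}
\end{enumerate}
The next statement is Theorem 1 of \cite{KU}, with a rate added.

\begin{theorem}\label{main}
Suppose that [A] holds and that Model $m$ satisfies [B1]. Then
\[
b_{m,n}=q_m+O(n^{-1/2})\qquad(n\to\infty).
\]
\end{theorem}

Consequently,
\[
\QAIC(\X_n,m)=-2\log\mathrm L_{m,n}(\X_n,\hat\theta_{m,n})+2q_m
\]
estimates $-2\E_{\Z_n}[\log\mathrm L_{m,n}(\Z_n,\hat\theta_{m,n})]$ with bias $O(n^{-1/2})$.

Now allow some of the competing models to be misspecified. Let $\hat m_n$ minimize $\QAIC(\X_n,m)$ over $m\in\{1,\dots,M\}$, and let $\mathcal M$ be the set of those $m$ for which $\Sig_0\in\Sig_m(\Theta_m)$.

\begin{theorem}\label{miss}
Suppose that [A] holds and that $\mathcal M\ne\emptyset$. Then
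\[
\mathbf P(\hat m_n\notin\mathcal M)=O(n^{-1})\qquad(n\to\infty).
\]
\end{theorem}

\begin{remark}
Theorem 2 of \cite{KU} gives convergence to zero under the further condition, called [B2] there, that each $\mathrm H_m(\cdot,\Sig_0)$ has a unique maximizer. We do not need it.
\end{remark}

\section{Proof}
We write $h=h_n$ and drop the index $m$ when a single model is involved. We take $n$ so large that $nh^2\le1$, and put
\[
\epsilon_n=h+n^{-1}\le2n^{-1/2}.
\]

We may assume that $\Sig_0=\I$. Indeed, replace $\X_t$ by $\Sig_0^{-1/2}\X_t$ and $\Sig_m(\theta)$ by $\Sig_0^{-1/2}\Sig_m(\theta)\Sig_0^{-1/2}$. This adds the same constant to every quasi-log-likelihood, and leaves the estimators, the biases, $\mathcal M$ and [B1] unchanged. By \eqref{model}, we then have
\[
\dd\X_t=a_t\,\dd t+\dd w_t,
\]
where $w$ is a standard $p$-dimensional $\{\mathscr F_t\}$-Wiener process and $a_t$ is a constant matrix times $B(V_t)$.

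Put $\K(\theta)=\Sig(\theta)^{-1}$. Under [B1], put $D_j=\partial_j\Sig(\theta_0)$, so that $\K(\theta_0)=\I$ and $\partial_j\K(\theta_0)=-D_j$. Let $\Pi$ be the orthogonal projection of $\mathcal S_p$ onto the span of $D_1,\dots,D_q$. By [B1](b), it has rank $q$.

\begin{lemma}\label{det}
Under [B1], there is a constant $C$ such that, for every $U\in\mathcal S_p$ and every maximizer $\hat\theta$ of $\mathrm H(\cdot,\I+U)$ over $\Theta$,
\begin{equation}\label{proj}
|\I-\K(\hat\theta)-\Pi U|\le C\min\bigl(|U|,|U|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
As $\Theta$ is compact and convex, $\Sig$, $\K$ and their first derivatives are Lipschitz on $\Theta$. Put $v=\hat\theta-\theta_0$. By maximality and [B1](a),
\[
0\le\mathrm H(\hat\theta,\I+U)-\mathrm H(\theta_0,\I+U)
=\mathrm Y(\hat\theta)+\tfrac12\langle\I-\K(\hat\theta),U\rangle
\le-\chi|v|^2+C|v||U|.
\]
Hence $|v|\le C|U|$. It follows that the left side of \eqref{proj} is at most $C|U|$. It also follows that there is a constant $r\in(0,1]$ such that $\hat\theta\in\operatorname{Int}\Theta$ whenever $|U|\le r$. If $|U|>r$, then $|U|\le|U|^2/r$ and we are done.

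Let $|U|\le r$. Since $\partial_j\log\det\K=\langle\partial_j\K,\Sig\rangle$, the first-order conditions at $\hat\theta$ read
\begin{equation}\label{score}
\langle\partial_j\K(\hat\theta),\,\I+U-\Sig(\hat\theta)\rangle=0\qquad(j=1,\dots,q).
\end{equation}
Put $D=\sum_jv^{(j)}D_j$, which is $O(|U|)$. Taylor's formula gives
\[
\partial_j\K(\hat\theta)=-D_j+O(|U|),\qquad
\Sig(\hat\theta)=\I+D+O(|U|^2),\qquad
\K(\hat\theta)=\I-D+O(|U|^2).
\]
Inserting the first two expansions into \eqref{score}, we get $\langle D_j,U-D\rangle=O(|U|^2)$ for every $j$. The $D_j$ form a fixed basis of the range of $\Pi$, so
\[
\Pi U-D=\Pi(U-D)=O(|U|^2).
\]
The third expansion now gives \eqref{proj}.
\end{proof}

The vectors $z_i=h^{-1/2}\Delta_iw$ are independent and standard normal. Define $G,R\in\mathcal S_p$ by
\[
G=\frac1n\sum_{i=1}^n(z_iz_i^\top-\I),\qquad\Q=\I+G+R.
\]

\begin{lemma}\label{prob}
Under [A], we have $\E G=0$ and
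\[
\E\langle F,G\rangle^2=\frac2n|F|^2\quad(F\in\mathcal S_p),\qquad
\|G\|_4\le Cn^{-1/2},\qquad
\|R\|_2\le C\epsilon_n.
\]
\end{lemma}

\begin{proof}
Each entry of $nG$ is a sum of $n$ centered i.i.d.\ variables $g_i$ with finite moments, and
\[
\E\Bigl(\sum_{i=1}^ng_i\Bigr)^4=n\E g_1^4+3n(n-1)(\E g_1^2)^2\le Cn^2.
\]
If $F$ has eigenvalues $\lambda_1,\dots,\lambda_p$, then $z_1^\top Fz_1$ has the same law as $\sum_k\lambda_k(z_1^{(k)})^2$, whose variance is $2\sum_k\lambda_k^2=2|F|^2$. This proves the assertions about $G$.

By [A], $\|B(V_t)\|_4$ is bounded. Hence \eqref{model} and the Lipschitz continuity of $B$ give
\[
\|a_t\|_4\le C,\qquad\|a_t-a_s\|_4\le C\|V_t-V_s\|_4\le C|t-s|^{1/2}\quad(|t-s|\le1).
\]
Write $h^{-1/2}\Delta_i\X=z_i+d_i$ and $d_i=h^{1/2}a_{t_{i-1}}+e_i$, that is,
\[
d_i=h^{-1/2}\int_{t_{i-1}}^{t_i}a_t\,\dd t,\qquad
e_i=h^{-1/2}\int_{t_{i-1}}^{t_i}(a_t-a_{t_{i-1}})\,\dd t.
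\]
Then $\|d_i\|_4\le Ch^{1/2}$ and $\|e_i\|_4\le Ch$. Expanding $\Q=n^{-1}\sum_i(z_i+d_i)(z_i+d_i)^\top$ yields
\[
R=N+N^\top+\frac1n\sum_{i=1}^n\bigl(d_id_i^\top+e_iz_i^\top+z_ie_i^\top\bigr),
\qquad N=\frac{h^{1/2}}n\sum_{i=1}^na_{t_{i-1}}z_i^\top.
\]
By the Cauchy--Schwarz inequality, each term in parentheses has $L^2$ norm at most $Ch$. The summands of $N$ are orthogonal in $L^2$, because $z_i$ is centered and independent of $\mathscr F_{t_{i-1}}$. Therefore $\|N\|_2\le C(h/n)^{1/2}\le C\epsilon_n$, and the bound on $R$ follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Since $\mathrm H(\theta,Q)$ is affine in $Q$, taking the expectation over $\Z_n$ replaces $\Q$ by $\E\Q$ in \eqref{lik}. The determinants in $b_n$ therefore cancel. As $\Q-\E\Q$ is centered, we obtain
\begin{equation}\label{cov}
b_n=-\frac n2\,\E\langle\K(\hat\theta_n),\Q-\E\Q\rangle
=\frac n2\,\E\langle\I-\K(\hat\theta_n),\Q-\E\Q\rangle.
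\end{equation}
Write the two factors as
\[
\I-\K(\hat\theta_n)=\Pi G+R_1,\qquad\Q-\E\Q=G+R_2,
\]
so that $R_2=R-\E R$. Apply Lemma \ref{det} with $U=G+R$. At every sample point, $|U|\le2|G|$ or $|U|\le2|R|$, and so
\[
|R_1|\le|\Pi R|+C\min\bigl(|U|,|U|^2\bigr)\le C\bigl(|G|^2+|R|\bigr).
\]
Lemma \ref{prob} now gives $\|R_1\|_2+\|R_2\|_2\le C\epsilon_n$. Summing the identity in that lemma over an orthonormal basis of the range of $\Pi$, we also get
\[
\E\langle\Pi G,G\rangle=\E|\Pi G|^2=\frac{2q}n.
\]
Hence, by \eqref{cov} and the Cauchy--Schwarz inequality,
\begin{equation}\label{rate}
|b_n-q|\le\frac n2\Bigl\{\|G\|_2\bigl(\|R_1\|_2+\|R_2\|_2\bigr)+\|R_1\|_2\|R_2\|_2\Bigr\}
\le C\sqrt n\,\epsilon_n=C\bigl(\sqrt n\,h+n^{-1/2}\bigr).
\end{equation}
For $h=T/n$, the right side is $O(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{miss}}]
Put $\phi_m(Q)=\max_{\theta\in\Theta_m}\mathrm H_m(\theta,Q)$. As $\K_m$ is bounded, $|\phi_m(\Q)-\phi_m(\I)|\le C|\Q-\I|$. If $\kappa_1,\dots,\kappa_p$ are the eigenvalues of $\K_m(\theta)$, then
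\[
\mathrm H_m(\theta,\I)=-\frac12\sum_{k=1}^p(\kappa_k-\log\kappa_k)\le-\frac p2,
\]
with equality exactly when $\Sig_m(\theta)=\I$. Thus $\phi_m(\I)=-p/2$ for $m\in\mathcal M$. Since the maxima are attained, there is $\gamma>0$ with $\phi_m(\I)\le-p/2-\gamma$ for all $m\notin\mathcal M$. Choose $m^*\in\mathcal M$. For every $m\notin\mathcal M$,
\[
\QAIC(\X_n,m)-\QAIC(\X_n,m^*)\ge2n\bigl(\gamma-C|\Q-\I|\bigr)-2q_{m^*}.
\]
Once $n\ge2q_{m^*}/\gamma$, the event $\hat m_n\notin\mathcal M$ therefore forces $|\Q-\I|\ge\gamma/(2C)$. Chebyshev's inequality and Lemma \ref{prob} give
\begin{equation}\label{missrate}
\mathbf P(\hat m_n\notin\mathcal M)\le C\|G+R\|_2^2\le Cn^{-1},
\end{equation}
as required.
\end{proof}

\section{Appendix}
\subsection{Ergodic case}
Theorems 3 and 4 of \cite{KU} concern ergodic latent processes observed with $nh_n\to\infty$ and $nh_n^2\to0$. Both are contained in the next statement, which does not require ergodicity.

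\begin{theorem}
Suppose that [A] holds with the supremum taken over $t\ge0$, and that $nh_n^2\to0$. If Model $m$ satisfies [B1], then
\[
b_{m,n}=q_m+O\bigl(\sqrt n\,h_n+n^{-1/2}\bigr)=q_m+o(1).
\]
If $\mathcal M\ne\emptyset$, then $\mathbf P(\hat m_n\notin\mathcal M)=O(n^{-1})$.
\end{theorem}

\begin{proof}
The only property of $h_n$ used in deriving \eqref{rate} and \eqref{missrate} is $nh_n^2\le1$. The constants there depend on the observation period only through $\sup_t\|V_t\|_4$. Hence both inequalities apply.
\end{proof}
\end{document}
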